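# Gear mechanism: Suitably initialized recurrent networks learn delays that are exponential in their rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network (RNN) can delay its response for a time $T$ by passing the ghost of a saddle-node bifurcation. In the canonical model of this mechanism, training collapses unless the learning rate is of order $T^{-4}$ or smaller. We show that the task itself does not impose any fixed power law. For every sufficiently large $K$ and every $T\ge2$, we construct a tanh RNN with rank and size at most $K$ whose initial delay is of order one. Gradient descent on all of its factorized weights learns the delay $T$ at a constant learning rate of at least $1/M$, where $M=(KT^{1/K})^C$ and $C$ is an absolute constant. The weights stay below $M$, and the network tolerates disturbances of size $1/M$ throughout. The initialization is designed, the output is binary, and the gradients are exact. Learning proceeds by recruiting phase-locked oscillators one at a time, which lengthens an attracting orbit continuously. Conversely, at fixed gain and range of activity, a disturbance of order $T^{-1/K}$ silences every rank-$K$ network with delay $T$, and wide networks attain this exponent. Hence, for large $K$ and $M\ge K^{2C}$, the longest delay that can be learned robustly at precision $1/M$ is $M^{\Theta(K)}$.

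## I. Introduction

Long timescales are hard to learn. The difficulty was first attributed to vanishing and exploding gradients [1,2], and more recently to the growing sensitivity of a long memory to the parameters that sustain it [3]. Dinc et al. [4] made this sensitivity explicit for a minimal timing task. Their model delays its output by passing the ghost of a saddle-node bifurcation, $\dot\kappa=r+\kappa^2$. A delay $T$ requires $r\sim T^{-2}$, which lies next to a *no-learning zone* where the output never turns on and the gradient vanishes. One update reaches this zone once the learning rate exceeds a critical value $\alpha^*\sim T^{-4}$.

Dinc et al. argued that such constraints come from the dynamics that a network must implement. They observed numerically that additional ranks stabilize training, and they asked how universal the constraints are. Kurtkaya et al. [5] then derived exponents between 2 and 3 for a slow limit cycle. They noted that higher dimensions might allow better solutions, but proposed their toy models as approximate bounds on what is achievable. Hazelden and Shea-Brown [6] analyzed the amplification of gradients near general codimension-one bifurcations. To our knowledge, no exponent below 2 has been derived for networks with fixed neuronal time constants. Gated and state-space architectures take a different route and parametrize their time constants directly [7,8].

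A separate literature shows that $K$ neurons can *represent* times exponential in $K$, using counters [9,10] or long cycles [11]. Beats between oscillators [12] and multi-period codes [13] exploit related combinatorics, and oscillations have been proposed as carriers of lasting learning signals [14]. These results do not show that gradient descent can lengthen a delay exponentially. Rewiring a counter changes its delay in jumps. A gradient method needs a continuous path from short to long delays, with a well-conditioned gradient along all of it.

In this work we construct such a path, which we call the *gear mechanism*. We prove that gradient descent follows it in a standard tanh RNN, from a designed ball of initial weights. For large $K$, the exponent 4 is replaced by $C/K$. We also prove that a dependence on $1/K$ is unavoidable for solutions that tolerate disturbances.

Section II states the results. Section III introduces a canonical model of the mechanism and computes its delay and gradient. Section IV embeds the model in an RNN and analyzes training. Section V proves the limits imposed by rank. Section VI discusses the scope of the results.

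## II. Rank and the cost of a long delay

**A note on notation.** Norms are Euclidean, and $\mathbb C^n$ carries its real inner product. Time is measured in units of the neuronal time constant. An epoch is one gradient update.

### A. Setting up the networks and the delayed-activation task

We use the networks of [4]. There are $N$ neurons, with
$$\dot x=-x+\tanh(Wx+b),\qquad x(0)=0,\qquad W_{ij}=m_i\cdot n_j ,$$
where $m_i,n_i\in\mathbb R^K$. We call $K$ the rank. The latent variable $\kappa=\sum_i n_ix_i$ obeys
$$\dot\kappa=f_\theta(\kappa):=-\kappa+\sum_{i}n_i\tanh(m_i\cdot\kappa+b_i),\qquad \kappa(0)=0. \tag{1}$$
All weights $\theta=(m_i,n_i,b_i)_i$ are trained, with one common learning rate $\alpha$.

The output is $1$ if $\kappa_1>\bar\kappa$ and $0$ otherwise, for a fixed threshold $\bar\kappa>0$. This is the infinite-confidence readout of [4]. The network *switches at* $t^*$ if $\kappa_1<\bar\kappa$ before $t^*$ and $\kappa_1>\bar\kappa$ afterwards. The target output is $0$ on $[0,T)$ and $1$ on $(T,2T]$. The integrated squared error, divided by $T$, is then
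$$\mathcal L(\theta)=\min\{|t^*(\theta)/T-1|,\,1\}. \tag{2}$$

**Definition (No-learning zone and critical learning rate).** The no-learning zone consists of the weights for which the output stays off on $[0,2T]$. At a zero of $\mathcal L$, the critical learning rate $\alpha^*$ is the infimum of the $\alpha>0$ for which one of the updates $\theta\pm\alpha\nabla t^*/T$ lands in this zone.

**Definition (Tolerance).** Consider a network that switches at $t^*$. Its tolerance is the infimum of $\sup_t|\nu(t)|$ over the disturbances $\nu$ for which the output of $\dot\kappa=f_\theta(\kappa)+\nu(t)$ stays off on $[0,2t^*]$.

The tolerance measures the distance to the no-learning zone in terms of the dynamics. The canonical ghost has $\alpha^*=\frac{3\pi^4}{32}T^{-4}$ and tolerance $\frac{3\pi^2}{16}T^{-2}$.

The loss (2) has a kink at its minimum, so we also consider $\frac12\mathcal L^2$. For the ghost this leaves the exponent unchanged, since its minimum is then linearly stable only for $\alpha\le\frac{\pi^4}{2}T^{-4}$.

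### B. Main results

**Theorem 1 (Learning long delays).** There is an absolute constant $C$ with the following property. Let $K\ge C$ and $T_{\max}\ge2$, and put
$$M=\big(K\,T_{\max}^{1/K}\big)^{C}.$$
There exist an architecture with rank and number of neurons at most $K$, a threshold $\bar\kappa\in[1/M,1]$, a rate $\alpha_0\ge1/M$, and a ball of initial weights of radius $1/M$. Every network in this ball switches at a time in $[\frac12,2]$. For every initialization in the ball, every $T\in[2,T_{\max}]$, and every $\alpha=\delta\alpha_0$ with $0<\delta\le1$:

1. Gradient descent on $\mathcal L$ reaches $\mathcal L\le\delta$ within $CT/\delta$ epochs, and does not enter the no-learning zone on the way.
2. Gradient descent on $\frac12\mathcal L^2$ never enters the no-learning zone. For every $p\ge1$, it has $\mathcal L\le e^{-p}$ after $C(T+p)/\delta$ epochs. It converges to a zero of $\mathcal L$ at which $\alpha^*\ge\alpha_0$.
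3. The networks visited in these runs, and the limit in part 2, have all weights bounded by $M$ and tolerance at least $1/M$.

At fixed $K$, the learning rate therefore needs to decrease only as $T^{-C/K}$. For large $T$, about $\ln T/\ln\ln T$ neurons suffice to make $M$ polylogarithmic in $T$.

**Theorem 2 (Distance to the no-learning zone).**

(a) Suppose that a rank-$K$ network switches at time $T$, and that $|\kappa|\le R$ until then. Suppose that $f_\theta$ is $L$-Lipschitz on that ball and that $LT\ge4$. Then its tolerance is at most
$$40\,LR\,(LT)^{-1/K}. \tag{3}$$
If $K\ge3$, the no-learning zone can also be reached by adding neurons that change $f_\theta$ by at most (3) on the ball.

(b) For every $K\ge1$ there are constants $c_K,C_K>0$ with the following property. For every integer $n\ge2$, some rank-$K$ network with $L,R\le C_K$ switches at a time $T\in[c_Kn^K,C_Kn^K]$ and has tolerance at least $c_KT^{-1/K}$. Its number of neurons depends on $n$.

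To combine the two theorems, call a delay *learnable at precision $1/M$* in rank $K$ if the following holds. Some network of rank at most $K$, with at most $M$ neurons and initial delay at most 2, converges to that delay under gradient descent on $\frac12\mathcal L^2$ at a rate $\alpha\ge1/M$. The limit has weights bounded by $M$ and tolerance at least $1/M$.

**Corollary 3.** For $K\ge C$ and $M\ge K^{2C}$, the supremum of these delays lies between $M^{K/(2C)}$ and $M^{7K}$.

*Proof.* The lower bound is Theorem 1 with $T_{\max}=M^{K/(2C)}$. For the upper bound, $|x_i|\le1$ lets us take $R=\sqrt K M^2$ and $L=2KM^3$. Then (3) gives $T\le(80K^{3/2}M^6)^K\le M^{7K}$. ∎

Finally, width cannot replace rank, even in the absence of disturbances.

**Proposition 4.** A rank-one network of any width that switches at $T$ satisfies $|\nabla t^*|\ge T^2/((1+\bar\kappa)|\theta|)$. As a minimum of $\frac12\mathcal L^2$, it is therefore linearly unstable for $\alpha>2(1+\bar\kappa)^2|\theta|^2T^{-2}$.

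## III. Gear mechanism

In Sections III and IV, $q\ge d$ are integers and $q$ is odd. We assume that $d$ exceeds an absolute constant, which is chosen last. The letter $P$ denotes a power $q^c$ whose exponent is an absolute constant and may increase from line to line. The aim is to produce delays up to $q^d$ while every other quantity costs only $P$.

### A. Setting up the canonical model

The model has $d+1$ oscillators $z_j\in\mathbb C$, which we call *dials*, and one scale parameter $s\in[1,d]$. Each active dial turns $q$ times faster than its predecessor. Increasing $s$ slows all active dials, and a new fast dial grows from zero amplitude. Lengthening a curve by adding a fast spiral is Nash's device from the theory of isometric embeddings [15].

Let $h_0(x)=\frac12\big(1+\tanh q(x-\frac14)\big)$. Gluing $h_0$ to constants outside $[\frac18,\frac38]$ with a fixed cutoff gives a smooth $h:\mathbb R\to[0,1]$ such that
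$$h=0\ \text{on }(-\infty,0],\qquad h=1\ \text{on }[\tfrac12,\infty),\qquad |h'|\le q,\qquad \|h-h_0\|_{C^3}\le Pe^{-q/4}. \tag{4}$$
For $0\le j\le d$, define
$$a_j=h(s-j+2),\quad c_j=1-h(s-j+\tfrac52),\quad \omega_j=q^{j-s}h(s-j+3),\quad \chi_j=h\big(1-2(s-j)^2\big).$$
We use four immediate properties.

- We have $a_j=1$ for $j\le s+\frac32$, and $a_j=0$ for $j\ge s+2$.
- If $a_j>0$, then $c_j=0$, $\omega_j=q^{j-s}$, and $a_i=1$ for all $i<j$.
- We have $c_j=1$ for $j\ge s+\frac52$, and $0\le\omega_j\le q^3$ for all $j$.
- We have $\chi_k=1$ if $|s-k|\le\frac12$, and $a_k=1$ whenever $\chi_k>0$.

The dials should satisfy $z_j=a_jz_{j-1}^q$. A bounded number of neurons cannot compute $u^q$ on the whole circle, so we test this relation only in a narrow window. Put
$$w(u)=h\big(1-q^4|u-1|^2\big),\qquad Q_j(u,u')=w(u)\,|u'-a_ju^q|^2 .$$
A slow dial visits this window too rarely. We therefore also view each dial relative to a fast dial, which sweeps past it often. The potential is
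$$V_s(z)=\frac12\sum_{j=0}^d\Big[(|z_j|^2-a_j^2)^2+c_j|z_j|^2\Big]+\frac12\sum_{j=1}^d\Big[Q_j(z_{j-1},z_j)+\sum_{k=1}^d\chi_k\,Q_j(z_{j-1}\bar z_{k-1},\,z_j\bar z_k)\Big],$$
and the canonical model is
$$\dot z=G_s(z):=\Omega z-\nabla V_s(z),\qquad \Omega=\operatorname{diag}(i\omega_j). \tag{5}$$
The potential is nonnegative and vanishes along $\gamma(\tau)=e^{\Omega\tau}a$. Hence $\gamma$ solves (5). Its period is $2\pi q^s$. Its speed satisfies $1\le|\gamma'|\le P$, because dial $\lceil s\rceil$ has amplitude one and frequency at least one.

### B. The cycle remains attracting as its period grows

Let $J(\tau)$ be the Jacobian of $G_s$ at $\gamma(\tau)$, and let $\Pi(\tau)$ be the orthogonal projection onto $\mathbb R\gamma'(\tau)$.

**Lemma 1.** For $\tau\ge\tau_0$, the propagator of $\zeta'=(J-\Pi)\zeta$ from $\tau_0$ to $\tau$ has norm at most $2e^{-(\tau-\tau_0)/P}$.

*Proof.* Write $\zeta=e^{\Omega\tau}\eta$. Then $\eta'=-(H(\tau)+\Pi(0))\eta$, where $H\succeq0$ is the Hessian of $V_s$ at $\gamma(\tau)$ in the rotating frame. Put $\mu_j=\eta_j-qa_j\eta_{j-1}$. Linearizing the residuals in $V_s$ gives
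$$\langle\eta,H\eta\rangle=\sum_j\big[4a_j^2(\operatorname{Re}\eta_j)^2+c_j|\eta_j|^2\big]+\sum_{j\ge1}w(\gamma_{j-1})|\mu_j|^2+\sum_{j,k\ge1}\chi_kw(\gamma_{j-1}\bar\gamma_{k-1})\,|\mu_j+a_j\bar\mu_k|^2 .$$

Fix a constant vector $\eta$ and an interval $I$ of length $2\pi q^2$, and set $\mathcal I^2=\int_I\langle\eta,H\eta\rangle\,d\tau$. We have $w(e^{i\varphi})=1$ for $|\varphi|\le q^{-2}/2$. A uniform rotation of frequency at least $q^{-2}$ spends time at least $\frac12$ in this arc during $I$. Let $k$ be an integer nearest to $s$. There are three cases.

- If $j\ge s+\frac52$, then $c_j=1$ and $\mu_j=\eta_j$. So $|\mu_j|\le\mathcal I$.
- If $k\le j<s+\frac52$, then $\gamma_{j-1}$ has modulus one and frequency at least $q^{-3/2}$. So $|\mu_j|\le\sqrt2\,\mathcal I$.
- If $1\le j<k$, then $\gamma_{j-1}\bar\gamma_{k-1}$ has modulus one and rotates at speed at least $(1-1/q)q^{-3/2}\ge q^{-2}$. So $|\mu_j+\bar\mu_k|\le\sqrt2\,\mathcal I$.

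Thus $|\mu_j|\le3\mathcal I$ for all $j\ge1$.

Let $j_*$ be the last index with $a_{j_*}=1$. Adding a real multiple of $\Omega a$ to $\eta$ changes neither the $\mu_j$ nor $\operatorname{Re}\eta$. Choose the multiple so that $\eta_{j_*}$ is real. Then $|\eta_{j_*}|\le\mathcal I$. Towards the slower dials, errors are divided by $q$:
$$|\eta_{j-1}|\le(|\eta_j|+3\mathcal I)/q\qquad(1\le j\le j_*).$$
Hence $|\eta_j|\le3\mathcal I$ for $j\le j_*$. Also $|\eta_{j_*+1}|\le(q+3)\mathcal I$, and $\eta_j=\mu_j$ for $j\ge j_*+2$. The original $\eta$ is therefore within $P\mathcal I$ of $\mathbb R\Omega a$, which is the range of $\Pi(0)$. So $\hat H=H+\Pi(0)$ satisfies
$$0\preceq\hat H\preceq P,\qquad \int_I\hat H\,d\tau\succeq1/P.$$

We finish with the standard argument for persistent excitation [16]. Let $\eta(\tau)$ be a solution, with value $\eta_0$ at the start of $I$. Over $I$, the quantity $\frac12|\eta|^2$ decreases by $\mathcal D=\int_I\langle\eta,\hat H\eta\rangle$. By Cauchy–Schwarz, $|\eta(\tau)-\eta_0|^2\le P\mathcal D$ on $I$. Therefore
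$$|\eta_0|^2\le P\int_I\langle\eta_0,\hat H\eta_0\rangle\le P\mathcal D .$$
Thus $|\eta|$ never increases, and it contracts by a factor $1-1/P$ on every such interval. ∎

### C. Analytical derivation of the delay and its gradient

Since $q$ is odd, $\gamma$ reaches $-a$ at the half period $\pi q^s$. We detect this coincidence with $S(z)=\sum_j(\operatorname{Re}z_j+a_j)$ and record it in a bistable output variable $\ell$. Put $y=z-a$ and $X=(\ell,y)$, so that the initial state is $X=0$ for every $s$. Define $F(X,s)$ by
$$F_\ell=\frac{2h(\ell-\frac14)-\ell}{q}+10q^3\,h\big(1-q^2S(y+a)\big),\qquad F_y=G_s(y+a).$$
With $U_0=\{|X|\le q^6\}$, we have $\|F\|_{C^2(U_0\times[1,d])}\le P$.

The network will contain additional fast variables $E$. We therefore consider $Z=(X,E)$ in the domain $U_0\times\{|E|\le1\}$, evolving by
$$\dot X=F(X,s)+g_X,\qquad \dot E=\Gamma(-E+g_E),\qquad |Z(0)|\le\epsilon. \tag{6}$$

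**Lemma 2.** There is $P_0=q^{O(1)}$ such that the following holds for all $s\in[1,d]$, $\Gamma\ge1$ and $\epsilon\le1/P_0$.

(a) If $|g(t,Z)|\le\epsilon$, then $Z$ stays in the domain. The variable $\ell$ crosses 1 exactly once, transversally, at a time $t^*$ with
$$|t^*-\pi q^s|\le P_0\epsilon q^s+3.$$

(b) If moreover $g=g(Z)$ and $\|g\|_{C^1}\le\epsilon$, then the first variation of $t^*$ satisfies
$$|\delta t^*-t^*\ln q\;\delta s|\le P_0\big[(1+\epsilon t^*)|\delta s|+t^*\|\delta g\|_\infty+|\delta Z(0)|\big].$$

*Proof of (a).* Clearly $|E|\le\epsilon$. Define a phase $\tau(t)$ and a deviation $\tilde z=z-\gamma(\tau)$ by
$$\tau(0)=0,\qquad \dot\tau=1+\langle\gamma',\tilde z\rangle/|\gamma'|^2.$$
Then $\dot{\tilde z}=\dot\tau(J-\Pi)\tilde z+O(P|\tilde z|^2+\epsilon)$. Lemma 1, variation of constants and a continuity argument give
$$|\tilde z|+|\dot\tau-1|\le P\epsilon\qquad\text{for all }t\ge0. \tag{7}$$

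Write $\varphi=\pi-q^{-s}\tau$. Since $q$ is odd, $S(\gamma)=\sum_ja_j(1-\cos q^j\varphi)$. Let $t_1$ be the time at which $\tau=\pi q^s-2$.

For $t\le t_1$ we have $2q^{-s}\le\varphi\le\pi$. The least $j\ge0$ with $q^j\varphi>\pi/q$ satisfies $j\le\lceil s\rceil$ and $q^j\varphi\le\pi$. Hence $S(\gamma)\ge1-\cos(\pi/q)\ge2/q^2$. By (7), the detector term in $F_\ell$ vanishes near the trajectory. Consequently $|\ell|\le q\epsilon<\frac14$ for $t\le t_1$. The lower bound $\ell\ge-q\epsilon$ persists at all times.

When $0\le\pi q^s-\tau\le q^{-3}/2$, we have
$$S(\gamma)\le\frac12\sum_{j<s+2}q^{2j}\varphi^2\le\frac1{4q^2}.$$
The detector is thus fully on for a time at least $q^{-3}/3$. During this time $\dot\ell\ge9q^3$ as long as $\ell\le1$. So $\ell$ reaches 1 before $\tau=\pi q^s$. Together with (7), this gives $t_1\le t^*\le t_1+3$ and the stated estimate.

Finally, $\dot\ell\ge1/(2q)$ whenever $\ell=1$, so there is no second crossing. Also $\ell\le11q^4$, so $X$ stays in $U_0$.

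*Proof of (b).* Let $\xi$ solve the linearization of (6) with a forcing term $(r_X,\Gamma r_E)$. The associated change of the crossing time is $-\xi_\ell(t^*)/\dot\ell(t^*)$. We claim that, with norms taken over $[0,t^*]$,
$$|\xi_\ell(t^*)/\dot\ell(t^*)|\le P\big(|\xi(0)|+\|r\|_{L^1}+\|r\|_{L^\infty}\big). \tag{8}$$

Because the system is autonomous, $\dot Z$ solves the unforced linearized equation exactly. Decompose
$$\xi=\beta\dot Z+\zeta,\qquad \beta(0)=0,\qquad \dot\beta=\langle\gamma',\zeta_y\rangle/|\gamma'|^2.$$
Using (7), $\dot y=\gamma'+O(P\epsilon)$ and $\dot E=\Gamma\,O(\epsilon)$, we obtain
$$\begin{aligned}
\dot\zeta_y&=\dot\tau(J-\Pi)\zeta_y+r_y+O(P\epsilon|\zeta|),\\
\dot\zeta_E&=\Gamma\big(-\zeta_E+r_E+O(P\epsilon|\zeta|)\big),\\
\dot\zeta_\ell&=(\partial_\ell F_\ell)\,\zeta_\ell+O(P|\zeta_y|)+r_\ell+O(P\epsilon|\zeta|).
\end{aligned}$$
Here $\partial_\ell F_\ell=-1/q$ before $t_1$, and $\partial_\ell F_\ell\le2$ on $[t_1,t^*]$. The propagator of the last equation is therefore $O(e^{-(t-t')/q})$.

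Apply variation of constants to the three equations in order, using Lemma 1 for the first. In both $L^1$ and $L^\infty$, and uniformly in $\Gamma\ge1$, this gives
$$\|\zeta\|\le P(|\xi(0)|+\|r\|)+P\epsilon\|\zeta\|.$$
The last term can be absorbed. Since $|\beta|\le\|\zeta\|_{L^1}$ and $\dot\ell(t^*)\ge1/(2q)$, the claim (8) follows. Taking $r=\delta g$ bounds the contributions of $\delta g$ and $\delta Z(0)$.

It remains to vary $s$. The unperturbed solution is $y_j=a_j(e^{iq^{j-s}\tau}-1)$, so
$$\partial_sy=-\tau\ln q\;\gamma'+p(\tau),\qquad p_j=(\partial_sa_j)(e^{i\omega_j\tau}-1).$$
It follows that $p'=Jp+\partial_sF_y+\gamma'\ln q$, with $|p|,|p'|\le P$. Along the perturbed trajectory, put
$$\xi^0(t)=-t\ln q\;\dot Z(t)+\big(0,\,p(\tau(t)),\,0\big).$$
Then $\xi^0(0)=0$, and the associated change of the crossing time is exactly $t^*\ln q$.

Substitution shows that $\xi^0$ solves the linearized equation with forcing $r=(\partial_sF,0)+r^0$. The $y$ and $E$ components of $r^0$ are $O(P\epsilon)$, by (7) and the equation for $p$. The $\ell$ component is $O(P\epsilon)$ before $t_1$, when the detector is off and $\dot\ell=O(\epsilon)$, and it is $O(P)$ afterwards. By (8), $r^0$ contributes at most $P(1+\epsilon t^*)$. ∎

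Thus $\partial_s\ln t^*\approx\ln q$ for long delays, and the sensitivity of $\ln t^*$ to an arbitrary change of the vector field is at most $P$. For a ghost, this sensitivity grows as $T^2$.

## IV. Gear dynamics in tanh RNNs

### A. Computing the canonical model with few gates

A *circuit* is a layered feedforward computation. Each gate is the tanh of an affine function of the inputs and earlier layers, or the product of two such affine functions. The outputs are affine in the inputs and gates.

**Lemma 3.** For each constant $c$ and all sufficiently large $d$, a circuit with $O(d)$ gates, depth $O(1)$ and coefficients $q^{O(1)}$ approximates $F$ within $q^{-c}$ in $C^1(U_0\times[1,d])$. The implied constants depend only on $c$.

*Proof.* We first remove the double sum in $V_s$. Among the indices $k$ of one parity, at most one has $\chi_k>0$. For that index,
$$(z_{k-1},z_k)=\sum_{k'\equiv k\ (\mathrm{mod}\ 2)}h\big(1-(s-k')^2\big)\,(z_{k'-1},z_{k'}).$$
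The right-hand side depends only on the parity. We compute it once for each parity, evaluate the sum over $j$ with it, and multiply by the sum of the $\chi_k$ of that parity. This expresses $V_s$ exactly with $O(d)$ operations.

Next fix an integer $n$ and make two replacements.

- On the support of $w$ we have $|u-1|\le q^{-2}$. Replace $u^q$ by its Taylor polynomial of degree $n$ at 1. The $C^2$ error on this support is $O(q^{3-n})$.
- On the support of $\omega_j$ we have $j-s\le3$. Replace $q^{j-s}$ by
$$\frac{q^{j-s}}{1+q^{j-s-n}}=\frac{q^n}2\Big(1+\tanh\frac{(j-s-n)\ln q}2\Big).$$

These replacements change $F$ by at most $Pq^{-n}$ in $C^1$, with $P$ independent of $n$. A constant $n$ therefore suffices.

Now replace every $h$ by $h_0$. The expression has bounded depth, so by (4) the further error is at most $Pe^{-q/4}$. The approximate potential is now a circuit of the required size. Reverse-mode differentiation [17], with $\tanh'=1-\tanh^2$, computes its gradient with a constant factor more gates and layers. ∎

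### B. Turning gates into latent variables

Fix $\epsilon=1/(1000P_0)$ and a circuit with error at most $\epsilon/2$. Treat the input $s$ as a node $v_1$ that forms the first layer. Let $v$ list this node and all the gates, in $D=O(1)$ layers. Write $\psi(X,v)$ for the gate functions, with $\psi_1=0$, and $\phi(X,v)$ for the output. The exact node values $v^*(X,s)$ solve $v^*=\psi(X,v^*)+se_1$.

We let each node relax quickly to its gate function. For $Y=(X,v)$, define
$$\Phi_s(Y)=\Big(\phi(X,v),\ \Gamma\big(-v+\psi(X,v)+se_1\big)\Big).$$

**Lemma 4.** There are $\Gamma,P_1=q^{O(1)}$, an absolute constant $s_0\ge2$, and a compact convex set $U\ni0$ of diameter at most $P$, such that the following holds. Let $s\in[s_0-1,d]$, and let $\dot Y=\Phi_s(Y)+\nu$ with $Y(0)=0$.

(a) If $|\nu(t,Y)|\le1/\Gamma$ on $U$, then $Y$ stays in $U$. The variable $\ell$ crosses 1 exactly once, transversally, at a time within 1% of $\pi q^s$.

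(b) If moreover $\nu=\nu(Y)$ and $\|\nu\|_{C^1(U)}\le1/\Gamma$, then $|\partial_s\ln t^*-\ln q|\le\frac1{10}\ln q$. A variation $\delta\nu$ changes $\ln t^*$ to first order by at most $P_1\|\delta\nu\|_\infty$.

*Proof.* Choose bounds $B_1,\dots,B_D\le P$ inductively, so that $|\psi_i|+d+2\le B_l$ for each node $i$ in layer $l$ whenever $X\in U_0$ and the earlier layers obey their bounds. Let $U$ be the product of $U_0$ and these intervals. Then $Y$ cannot leave $U$ through a $v$-face, and $U$ contains every point with $X\in U_0$ and $|v-v^*|\le1$. The functions $\phi,\psi,v^*$ have $C^2$ norms at most $P$ there.

*Change of variables.* Let $\Sigma$ be the diagonal matrix that multiplies layer $l$ by $A^{D+1-l}$, for a number $A\ge1$ to be chosen. Put $E=\Sigma(v-v^*(X,s))$. The system takes the form (6), with
$$\begin{aligned}
g_X&=\phi(X,v)-F(X,s)+\nu_X,\\
g_E&=\Sigma\big[\psi(X,v)-\psi(X,v^*)\big]+\Gamma^{-1}\Sigma\big[\nu_v-(\partial_Xv^*)(\phi(X,v)+\nu_X)\big].
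\end{aligned}$$
A gate in layer $l$ depends only on earlier layers, where the entries of $\Sigma^{-1}$ are at most $A^{-(D+2-l)}$. So the first term of $g_E$ is $O(P/A)$, together with its first derivatives. On $|E|\le1$ we obtain
$$\|g\|\le\epsilon/2+P/A+PA^D/\Gamma,$$
with $P$ independent of $A$ and $\Gamma$. The norm is the supremum norm in case (a), and the $C^1$ norm in $(X,E,s)$ in case (b). Choose first $A$ and then $\Gamma$ as powers of $q$, so that $\|g\|\le\epsilon$.

*Initial transient.* Let $t_0=\Gamma^{-1/2}$. On $[0,t_0]$ we have $|X|\le Pt_0$. Each coordinate of $v-v^*$ relaxes at rate $\Gamma$ towards a quantity bounded by $P/\Gamma$ plus $P$ times the errors of the earlier layers. Induction over the layers gives
$$|v-v^*|\le P\big(e^{-\Gamma t/2}+\Gamma^{-1}\big).$$
Increasing $\Gamma$ ensures that $|Z(t_0)|\le\epsilon$.

In case (b), let $\xi$ be the response of $Y$ to a variation $r$ of the vector field. The same induction gives, with suprema over $[0,t_0]$,
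$$\|\xi_v\|\le P\big(\|\xi_X\|+\Gamma^{-1}\|\xi\|+\|r\|\big),\qquad \|\xi_X\|\le Pt_0\|\xi\|+\|r\|.$$
For $\Gamma$ large this yields $\|\xi\|\le P\|r\|$. We now fix $\Gamma=q^{O(1)}$. Then $|\delta Z(t_0)|\le P(|\delta s|+\|\delta\nu\|_\infty)$.

*Conclusion.* Apply Lemma 2 from time $t_0$. It gives $|t^*-\pi q^s|\le q^s/1000+4$. In case (b), it also gives
$$|\partial_st^*-t^*\ln q|\le t^*/500+P,$$
and it bounds the response of $t^*$ to $\delta\nu$ by $Pt^*\|\delta\nu\|_\infty$. Choose the constant $s_0$ so that $q^{s_0-1}$ exceeds 1000 times the additive errors $4$ and $P$. ∎

### C. Connecting the scale parameter to the weights

Let $\lambda=\pi q^{s_0}$. The map $Y\mapsto Y+\lambda\Phi_0(Y)$ is an affine map plus $O(d)$ gates, each of which acts directly on $Y$. Products reduce to squares by polarization. For $|x|\le P$ and small $\eta$, we have in $C^1$
$$x=\frac{\tanh\eta x}{\eta}+O(P\eta^2),\qquad x^2=\frac{\tanh(1+\eta x)+\tanh(1-\eta x)-2\tanh1}{\eta^2\tanh''(1)}+O(P\eta^2).$$
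Hence a sum $\sum_{i\ge1}\tilde n_i\tanh(\tilde m_i\cdot Y+\tilde b_i)$ of $O(d)$ neurons, with weights at most $P$, approximates this map within $\lambda/(4\Gamma)$ in $C^1(U)$.

For a number $\Lambda$ to be chosen, we build the RNN as follows.

- Its latent variable is $\kappa=Y/\Lambda$, with $\kappa_1=\ell/\Lambda$, and its threshold is $\bar\kappa=1/\Lambda$.
- The neurons above have $m_i=\Lambda\tilde m_i$, $n_i=\tilde n_i/\Lambda$ and $b_i=\tilde b_i$.
- One further neuron has $m_0=0$ and $n_0=\Lambda\lambda\,\partial_s\Phi_s$, which is a constant vector. Its bias sets $s=\Lambda^2\tanh b_0$.

Both the rank and the number of neurons are at most $C_1d$, for an absolute constant $C_1$.

Let $\Delta$ denote the deviation of all weights other than $b_0$ from these values. Then (1) reads
$$\begin{aligned}
\dot Y=-Y&+\sum_{i\ge1}(\tilde n_i+\Lambda\Delta n_i)\tanh\!\big((\tilde m_i+\Delta m_i/\Lambda)\cdot Y+\tilde b_i+\Delta b_i\big)\\
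&+\big(\Lambda^2\lambda\,\partial_s\Phi_s+\Lambda\Delta n_0\big)\tanh\!\big(b_0+\Delta m_0\cdot Y/\Lambda\big).
\end{aligned}$$
Suppose that $\Lambda\ge q$, $|\Delta|\le1/\Lambda$ and $1\le s\le d$. The derivative of the right-hand side with respect to $\Delta$ has $C^1(U)$ norm at most $P\Lambda$. Its derivative with respect to $b_0$ is $\lambda\Lambda^2(\partial_s\Phi_s+O(P/\Lambda))$. In both bounds, $P$ is independent of $\Lambda$.

Consequently there is $B=q^{O(1)}$, independent of $\Lambda$, with the following property. On the convex set
$$\mathcal B=\{\theta:\ s_0-1\le s\le d,\ \ |\Delta|\le1/(B\Lambda)\},$$
the dynamics are $\dot Y=\lambda(\Phi_s+\nu)$ with $\|\nu\|_{C^1(U)}\le1/(2\Gamma)$. Lemma 4, after a change of time by the factor $\lambda$, gives
$$\Big|\frac{t^*}{q^{s-s_0}}-1\Big|\le\frac1{100},\qquad |\nabla_\Delta\ln t^*|\le B\Lambda,\qquad \Big|\frac{\partial_{b_0}\ln t^*}{\Lambda^2}-\ln q\Big|\le\frac{\ln q}{10}+\frac B\Lambda. \tag{9}$$
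Set $\Lambda=100Bq$ and $\Xi=\Lambda^2\ln q$. Then $\partial_{b_0}\ln t^*\in[\Xi/2,2\Xi]$, and
$$\Xi^2/8\le\nabla\ln t^*(\theta)\cdot\nabla\ln t^*(\theta')\le5\Xi^2\qquad\text{for all }\theta,\theta'\in\mathcal B. \tag{10}$$

### D. Learning dynamics: proof of Theorem 1

Let $d=\lfloor K/C_1\rfloor$, and let $q$ be the least odd integer that is at least $\max\{d,T_{\max}^{2/d}\}$. For $K\ge C$ we have $T_{\max}\le q^{d-s_0-1}$. If $C$ is large enough, every power of $q$ fixed above is at most $M$. Put $\alpha_0=1/(40\Xi^2)$, and initialize within distance $1/M\le\Lambda^{-3}$ of the point $s=s_0$, $\Delta=0$. By (9), the initial delay lies in $[0.9,1.1]$.

Write $\rho=t^*/T$. While $\rho<1$, both algorithms make updates of the form
$$\theta\to\theta+\alpha\sigma\nabla\ln t^*,$$
with $\sigma=\rho$ for $\mathcal L$ and $\sigma=\rho(1-\rho)$ for $\frac12\mathcal L^2$.

*The iterates stay in $\mathcal B$.* An update with $|\sigma|\le1$ changes $s$ by at most $1/20$ and $\Delta$ by at most $1/(4B\Lambda)$. If $\sigma>0$, then $b_0$ increases, and $\Delta$ moves by at most $2B/\Lambda$ times this increase. Since $0\le b_0\le2d/\Lambda^2$ on $\mathcal B$, the total movement of $\Delta$ is at most
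$$4Bd/\Lambda^3\le1/(4B\Lambda).$$
By (9), $\rho\le1$ implies $s\le d-\frac12$. By induction, every iterate up to which $\rho\le1$ has held satisfies $s\in[s_0-\frac12,d-\frac12]$ and $|\Delta|\le1/(2B\Lambda)$. The entire next update segment therefore lies in $\mathcal B$. Integrating (10) along that segment gives
$$\rho_{k+1}=\rho_ke^{\epsilon_k\sigma_k},\qquad \delta/320\le\epsilon_k\le\delta/8. \tag{11}$$

*Part 1.* Here $\sigma_k=\rho_k$. While $\rho_k<1$,
$$\frac\delta{640}\le\frac1{\rho_k}-\frac1{\rho_{k+1}}\le\frac\delta8. \tag{12}$$
Since $1/\rho_0\le2T$, the ratio reaches 1 within $O(T/\delta)$ epochs. At the first such epoch $1\le\rho\le e^{\delta/8}$, so $\mathcal L\le\delta$.

*Part 2.* Here $\sigma_k=\rho_k(1-\rho_k)$. Since $\ln\rho\le\rho-1$, (11) shows that $\rho_k$ increases and stays below 1. While $\rho_k\le\frac12$, its reciprocal decreases by at least $\epsilon_k/4$ per epoch. Afterwards,
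$$1-\rho_{k+1}\le(1-\epsilon_k/4)(1-\rho_k).$$
This gives the stated rate. The weights travel a finite distance, so they converge to a zero of $\mathcal L$. At this limit, the updates $\pm\alpha\nabla t^*/T$ have $|\sigma|=1$. For $\alpha\le\alpha_0$, they stay in $\mathcal B$ and change $t^*$ by a factor at most $e^{1/8}<2$. Hence $\alpha^*\ge\alpha_0$.

*Part 3.* All weights in $\mathcal B$ are $q^{O(1)}$. A disturbance of (1) of size $\lambda/(2\Gamma\Lambda)$ adds at most $1/(2\Gamma)$ to $\nu$. By Lemma 4(a), it changes the switching time by less than 3%. ∎

The factor $T$ in the number of epochs comes from the initial plateau, and a curriculum removes it. If each epoch uses $\frac12\mathcal L^2$ with the target set to the current value of $\min\{2t^*,T\}$, then $\sigma=\frac14$ until $t^*\ge T/2$. The same argument gives $\mathcal L\le e^{-p}$ after $O((\ln T+p)/\delta)$ epochs.

## V. Limits for networks of a given rank

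### A. A long trajectory nearly closes: proof of Theorem 2(a)

The proof is a packing argument. Related arguments bound the memory of perturbed dynamical systems by their precision [18,19].

Let $n=\lceil LT\rceil-1\ge LT/2$, and let $t_k=k/L$ for $0\le k<n$. Choose $t_i<t_j$ to minimize $\varrho=|\kappa(t_i)-\kappa(t_j)|$. The balls of radius $\varrho/2$ around the $n$ points have disjoint interiors and lie in the ball of radius $2R$. Hence
$$\varrho\le4Rn^{-1/K}\le8R(LT)^{-1/K}.$$

Define a curve $c$ that follows $\kappa$ until $t_j$ and then continues as
$$c(t_j+u)=(1-Lu)\,\kappa(t_j+u)+Lu\,\kappa(t_i+u),\qquad 0\le u\le1/L.$$
It arrives at $\kappa(t_i+1/L)$, follows the original trajectory to $\kappa(t_j)$, and repeats this loop forever. All the times used are less than $T$, so by convexity $c$ stays strictly below threshold.

By Grönwall's inequality, the two blended pieces stay within $e\varrho$ of each other. Therefore
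$$|\dot c-f_\theta(c)|\le\tfrac32eL\varrho<33\,LR\,(LT)^{-1/K}.$$
The disturbance $\nu=\dot c-f_\theta(c)$ thus silences the network, which proves (3).

Now let $K\ge3$. Mollify $c$ on $[0,2T]$, perturb it in $C^1$ to an embedding, and translate it so that it starts at the origin. The perturbation exists because embeddings are dense among smooth maps from a compact interval to $\mathbb R^K$ for $K\ge3$ [20]. These steps increase the supremum of the defect $\dot c-f_\theta(c)$ by an arbitrarily small amount, and they keep $c$ below threshold.

The defect is now a function of position along an embedded arc. It extends to a smooth vector field on $\mathbb R^K$ of norm less than (3). Sums of tanh neurons are dense in $C^1$ on compact sets [21]. By continuous dependence on $[0,2T]$, a sufficiently close approximation of this field keeps the output off. ∎

### B. The exponent is attained: proof of Theorem 2(b)

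Take the back-and-forth path through the grid $\{0,\dots,n-1\}^K$ that starts at the origin and ends on the face $x_1=n-1$. Prolong it slightly backwards at the start, and continue it parallel to the first axis up to $x_1=4n$. Round each corner with the same small smooth arc.

The resulting curve has a tubular neighborhood whose radius is independent of $n$. On it, the nearest-point projection $\pi$ and the unit tangent $\mathbf t$ have derivatives bounded independently of $n$. In the tube, set
$$G(x)=\vartheta(x_1-3n)\,\mathbf t(\pi x)-(x-\pi x),$$
where $\vartheta$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. Cut $G$ off smoothly outside a smaller tube.

Consider a disturbance of size at most a small constant $\eta$. The distance to the curve stays at most $\eta$. The projection advances at speed $1+O(\eta)$ until $x_1=3n$, and it is then trapped near that point. So $x_1$ crosses $2n$ exactly once, at a time of order $n^K$, and the disturbance changes this time by a factor $1+O(\eta)$.

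Now take $f(\kappa)=G(n\kappa)/n$ and $\bar\kappa=2$. This field has $L,R\le C_K$ and tolerates disturbances of size $\eta/n$. Approximate it in $C^1$ within $\eta/(2n)$ by a field of the form (1), using [21]. The resulting network has tolerance at least $\eta/(2n)\ge c_KT^{-1/K}$. ∎

### C. Rank-one networks: proof of Proposition 4

In rank one, $f=f_\theta$ is positive on $[0,\bar\kappa]$ and $t^*=\int_0^{\bar\kappa}d\kappa/f$. The variation $\delta b=m$ gives $\delta f=1+f'$, and hence
$$\delta t^*=-\int_0^{\bar\kappa}\frac{d\kappa}{f^2}+\frac1{f(\bar\kappa)}-\frac1{f(0)}.$$
The variation $(\delta m,\delta n)=(-m,n)/\bar\kappa$ only rescales $\kappa$, and gives $\delta t^*=-1/f(\bar\kappa)$.

The sum of the two variations has norm at most $(1+1/\bar\kappa)|\theta|$. By Cauchy–Schwarz, it decreases $t^*$ at a rate of at least $\int f^{-2}\ge T^2/\bar\kappa$. This proves the gradient bound. The Hessian of $\frac12\mathcal L^2$ at the minimum has the eigenvalue $|\nabla t^*|^2/T^2$, which gives the instability. ∎

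## VI. Discussion

### A. Why does rank change the exponent?

A delay is a distance divided by a speed. In one dimension the distance is bounded, so a long delay needs a speed near zero, and a small perturbation reverses it. In $K$ dimensions, a curve whose strands are $\epsilon$ apart can have length $\epsilon^{1-K}$. Traversing it at speed $\epsilon$ takes time $\epsilon^{-K}$. Theorem 2 shows that this is optimal.

Theorem 1 shows that training can build such a long curve. Each further factor $q$ of delay recruits one more dial, while all sensitivities remain bounded by a fixed power of $q$. The dials are arranged in advance, but the long orbit is created during learning.

### B. Abrupt learning without a ghost

By (12), for large $T$ the loss stays above $0.9$ for $\Theta(T/\delta)$ epochs and then falls below $\delta$ within $O(1/\delta)$ epochs. Meanwhile the cycle of the canonical model remains attracting, and its speed never falls below one. A long plateau followed by a sudden drop therefore does not identify a ghost. The scaling of the tolerance with $T$ distinguishes the two mechanisms.

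### C. Outlook: Scope and open questions

Theorem 1 is an existence result for a designed initialization, which depends on $K$ and $T_{\max}$. All weights are trained, but the design makes one bias dominate the gradient. We do not claim that randomly initialized networks find this mechanism, and the exponents measured in [5] may well describe them. Nor have we optimized the constant $C$, which our proof makes large.

The analysis assumes continuous time, a binary output, factorized weights and noise-free gradients. For the loss (2), it covers training up to the first crossing of the target, and not the indefinite oscillation that follows. The guarantee for all epochs concerns $\frac12\mathcal L^2$.

Theorem 2 limits the tolerance to general disturbances. For $K\ge2$, it does not exclude a fragile solution that exact gradients happen never to perturb in a dangerous direction. Whether the learning rate of such solutions must also decay as a power of $T$ remains open.
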